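# A sharp local speed limit for simultaneous sampling and hyper-parameter estimation in image restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Inoue and Tanaka estimate the hyper-parameters of an Ising image model by learning equations that run simultaneously with Glauber dynamics for the prior and the posterior. We ask how far this scheme can be accelerated, for the averaged dynamics near the true hyper-parameters. Take a Gaussian channel with signal-to-noise ratio $\varepsilon\le1$ and a graph of bounded degree and bounded susceptibility, such as the square lattice at any fixed temperature above the critical one. Both samplers then relax in $O(1)$ sweeps. Nevertheless, when they run at equal speed, every time-invariant linear rule that gives nonnegative weight to past gradients needs at least order $\varepsilon^{-1}$ sweeps, whatever its learning rates, preconditioner or momentum. Tuned gradient descent attains this order, whereas the EM algorithm needs order $\varepsilon^{-2}$ iterations. Doubling the speed of the prior sampler raises the lower bound to order $\varepsilon^{-2}$, while pausing between updates achieves $O(\log(2/\varepsilon))$. For the original infinite range gradient equations, we show that every choice of learning rates fails, at some noise level and temperature, from almost every initial condition.

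## I. Introduction

The gradient of the marginal likelihood of a hidden Markov random field is a difference between a posterior and a prior expectation. It is natural to estimate it from two Markov chains that keep running while the hyper-parameters change. Younes [1] studied this method as a stochastic approximation, and it is now widely known as persistent contrastive divergence [2].

Inoue and Tanaka [3] treated the two chains and the hyper-parameters as one dynamical system. For the infinite range model of Nishimori and Wong [4] they derived closed equations, which they solved numerically with both relaxation constants, or inverse learning rates, set to $c_J=c_h=1$. They observed convergence to the true values from all initial conditions tried, and they found the EM algorithm [5] to be faster than gradient descent. This leaves the question of how much a better learning rule could gain.

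Later analyses give sufficient conditions for convergence, using small steps or separated time scales [6–8]. When only the posterior has to be sampled, Caprio et al. [9] obtain exponential convergence from an extended log-Sobolev inequality. The slowness of EM at low signal-to-noise ratio is known for mixture models, where it reflects too small an effective step [10,11]. We know of no earlier lower bound for the two-chain dynamics that holds for all learning rates and is attained.

In this paper we prove such a bound. Conditioning on the data makes the posterior sampler lag slightly behind the prior sampler. At signal-to-noise ratio $\varepsilon$, the difference of the lags acts on the hyper-parameters as a friction of order at least $\varepsilon$, on every graph of bounded degree and at every fixed temperature. Above the critical temperature the true gradient is only of order $\varepsilon^2$. Raising the learning rate amplifies both terms, so it cannot improve their ratio.

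The table gives our results for the Gaussian channel on graphs of bounded degree and bounded susceptibility. They concern the averaged dynamics, as in [3], and small initial errors. The constants do not depend on the number of pixels. An *ascent rule* is a time-invariant linear rule with nonnegative weights on past gradients.

| Method | Relaxation time |
|---|---|
| EM with exact expectations | $\Theta(\varepsilon^{-2})$ iterations |
| Simultaneous gradient descent, $c_J=c_h=1$ | $\Omega(\varepsilon^{-2})$ sweeps |
| Best ascent rule, samplers of equal speed | $\Theta(\varepsilon^{-1})$ sweeps |
| Any ascent rule, prior sampler faster by a fixed factor, or exact | $\Omega(\varepsilon^{-2})$ sweeps |
| Gradient descent with pauses between updates | $O(\log(2/\varepsilon))$ sweeps |

Section II defines the model and the rules. Section III estimates the response of the two samplers. Section IV derives the table and then shows that the infinite range equations of [3] can be unstable. Section V is a summary.

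## II. Statistical mechanical formulation

The pixels are the $N$ vertices of a finite graph whose degrees lie between $1$ and $\Delta$. For $\sigma\in\{\pm1\}^N$ put
$$H(\sigma)=\sum_{\text{edges }ij}\sigma_i\sigma_j,\qquad n_i=\sum_{j\sim i}\sigma_j .$$
The original image $\xi$ has law proportional to $e^{\beta H}$, with $\beta\ge0$. The degraded pixel $\tau_i$ is $h_*\xi_i$ plus independent standard Gaussian noise, where $h_*>0$ and $\varepsilon=h_*^2\le1$. The fitted prior and posterior are proportional to $e^{JH}$ and $e^{JH+h\sum_i\tau_i\sigma_i}$.

We use the coordinates $\theta=(J,h/h_*)$, so the true value is $\theta_*=(\beta,1)$ and errors in $h$ are relative errors. The gradient of the averaged log marginal likelihood per pixel is
$$g=\frac1N\Big([\langle H\rangle_{\rm post}]-\langle H\rangle_{\rm prior},\ \ h_*\big[\big\langle\textstyle\sum_i\tau_i\sigma_i\big\rangle_{\rm post}\big]-Nh_*h\Big),\tag{1}$$
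where $[\cdots]$ averages over the data.

In the simultaneous scheme, $g(t)$ is (1) with the expectations taken in the time-$t$ laws of two Glauber dynamics. Their flip rates at pixel $i$ are
$$\tfrac12\{1-\sigma_i\tanh(J(t)n_i)\},\qquad \tfrac12\{1-\sigma_i\tanh(J(t)n_i+h(t)\tau_i)\}.$$
One unit of time is one sweep. Both chains start in equilibrium at the initial value $\theta_0$.

An **ascent rule** is an update
$$\theta(t)=\theta_0+\int_0^tM(t-r)g(r)\,dr,\tag{2}$$
where $M(t)$ is a positive semidefinite $2\times2$ matrix, continuously differentiable and of at most polynomial growth. It may depend on the graph and even on $\beta$ and $\varepsilon$. The class contains the following rules.

- The Boltzmann machine-type equations of [3] have the constant kernel $M=\operatorname{diag}(1/c_J,\,1/(\varepsilon c_h))$. Following [3], we call this gradient descent.
- Other constant matrices give preconditioned gradient descent.
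- The kernels $(1-e^{-\omega t})M_0$, with $\omega>0$, give momentum.

For fixed $N$ the flip rates are bounded, and their derivatives in $\theta$ are polynomially bounded in $\tau$. Picard iteration therefore gives a unique global solution, differentiable in $\theta_0$. Let $\delta(t)$ be the derivative of $\theta(t)$ with respect to $\theta_0$, taken at $\theta_*$ in the direction $\delta_0$. We define the mean error over a horizon $T$ and the relaxation time by
$$\mathcal E(T)=\sup_{|\delta_0|=1}\frac1T\int_0^\infty e^{-t/T}|\delta(t)|\,dt,$$
$$\mathcal T=\inf\{T\ge1:\ \mathcal E(T')\le\tfrac12\text{ for all }T'\ge T\}.$$

A lower bound on $\mathcal T$ constrains the nonlinear dynamics. Indeed, any estimate $|\theta(t)-\theta_*|\le Le^{-\lambda t}|\theta_0-\theta_*|$ valid near $\theta_*$ implies $\mathcal T\le\max(1,2L/\lambda)$.

## III. Dynamics of the two samplers

### A. Linear response

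Let $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the joint law of $(\sigma,\tau)$ at $\theta_*$, which is also the law of $(\xi,\tau)$. For matrices, $\|\cdot\|$ is the operator norm. Under this law the variables
$$\zeta_i=\sigma_i\tau_i-h_*$$
are independent standard Gaussians, independent of $\sigma$. Write $\Pi=\mathbb E[\,\cdot\mid\tau]$ and $P=\mathbb E[\,\cdot\mid\sigma]$.

Let $\sigma_{-i}$ denote all spins but the $i$-th, and let $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. Put
$$a_i=\tanh(\beta n_i+h_*\tau_i)=\mathbb E[\sigma_i\mid\sigma_{-i},\tau],\qquad b_i=\tanh(\beta n_i)=\mathbb E[\sigma_i\mid\sigma_{-i}].$$
The posterior and prior chains at $\theta_*$ have generators $-A$ and $-B$, where
$$AF=\sum_i(\sigma_i-a_i)\partial_iF,\qquad Bf=\sum_i(\sigma_i-b_i)\partial_if .$$
These operators act on functions $F(\sigma,\tau)$ and $f(\sigma)$, respectively. They are bounded and self-adjoint, with Dirichlet forms
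$$\langle F,AF\rangle=\sum_i\mathbb E\operatorname{Var}(F\mid\sigma_{-i},\tau),\qquad \mathcal D(f):=\langle f,Bf\rangle=\sum_i\mathbb E(1-b_i^2)(\partial_if)^2 .$$
Note that $1-b_i^2\ge\kappa:=\cosh^{-2}(\beta\Delta)$.

For $v\in\mathbb R^2$ define
$$U_v=v_1(H-\mathbb EH),\qquad R_v=v_2h_*\sum_i\zeta_i,\qquad X_v=U_v+R_v .$$
We usually omit the subscript. The function $R$ is orthogonal to every function of $\sigma$, and $\|R\|^2=\varepsilon Nv_2^2$. Define symmetric matrices $I$, $k(t)$ and $K(t)$ by
$$v\cdot Iv=\frac{\|\Pi X\|^2}N,\qquad v\cdot k(t)v=\frac{\langle X,e^{-tA}X\rangle-\langle U,e^{-tB}U\rangle}N,\qquad K=k-I .$$
Thus $I$ is the Fisher information of the degraded image per pixel.

Write the density of the posterior chain, relative to the true posterior, as $1+\varphi_t$ to first order. The instantaneous equilibrium has density $1+(1-\Pi)X_{\delta(t)}$. By reversibility, the master equation linearizes to
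$$\varphi_t'=-A\{\varphi_t-(1-\Pi)X_{\delta(t)}\}.$$
Since the chain starts in equilibrium,
$$\varphi_t=(1-\Pi)X_{\delta(t)}-\int_0^t(e^{-(t-r)A}-\Pi)X_{\delta'(r)}\,dr .$$
The corresponding perturbation of the prior chain is $U_{\delta(t)}-\int_0^te^{-(t-r)B}U_{\delta'(r)}dr$.

Insert both into (1) and use $\langle X_v,X_\delta\rangle=\langle U_v,U_\delta\rangle+\varepsilon Nv_2\delta_2$. The first-order change of the measured gradient is
$$\begin{aligned}\delta g(t)&=-I\delta(t)-\int_0^tK(t-r)\delta'(r)\,dr\\&=-I\delta_0-\int_0^tk(t-r)\delta'(r)\,dr .\end{aligned}\tag{3}$$
For a single chain, an autocorrelation function plays the role of a friction in this way [12]. Here we have a difference of two such functions, and its sign has to be determined.

### B. The posterior sampler lags behind

A hat denotes the Laplace transform. The next lemma needs no mixing assumption. It uses the variational formula familiar from comparisons of reversible chains [13].

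**Lemma 1.** *Let $c_0=\kappa^3/(100\Delta^4)$. For $0<s\le1$ and all $v$,*
$$v\cdot\hat k(s)v\ge c_0\,\varepsilon\,|v|^2 .$$

*Proof.* Put $f=(s+B)^{-1}U$ and $F=f+xR$, with $x=2/5$. Positivity of $s+A$ gives
$$\langle X,(s+A)^{-1}X\rangle\ge2\langle X,F\rangle-s\|F\|^2-\langle F,AF\rangle .$$
Since $\langle U,f\rangle=s\|f\|^2+\mathcal D(f)$, it follows that
$$N\,v\cdot\hat k(s)v\ge\mathcal D(f)+(2x-sx^2)\|R\|^2-\langle F,AF\rangle .\tag{4}$$

Let $Y_i=\sigma_i\partial_if+xv_2h_*\zeta_i$. Then $F-Y_i$ does not depend on $\sigma_i$, so
$$\operatorname{Var}(F\mid\sigma_{-i},\tau)=\operatorname{Var}(Y_i\mid\sigma_{-i},\tau_i).$$
Without the conditioning on $\tau_i$ we have
$$\sum_i\mathbb E\operatorname{Var}(Y_i\mid\sigma_{-i})=\mathcal D(f)+x^2\|R\|^2 .$$

Given $\sigma_{-i}$, the variable $\tau_i=\sigma_i(h_*+\zeta_i)$ has variance at most $2$. Its covariance with $Y_i$ is $h_*\{(1-b_i^2)\partial_if+xv_2b_i\}$. Conditioning on $\tau_i$ removes at least as much variance as linear regression on $\tau_i$, hence at least
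$$\frac\varepsilon2\{(1-b_i^2)\partial_if+xv_2b_i\}^2\ \ge\ \frac{\varepsilon\kappa}4(1-b_i^2)(\partial_if)^2-\frac\varepsilon2x^2v_2^2 .$$
Summing over $i$ gives $\langle F,AF\rangle\le(1-\varepsilon\kappa/4)\mathcal D(f)+\frac32x^2\|R\|^2$. By (4),
$$N\,v\cdot\hat k(s)v\ge\frac{\varepsilon\kappa}4\mathcal D(f)+\frac25\varepsilon Nv_2^2 .\tag{5}$$

It remains to bound $\mathcal D(f)$. Griffiths' inequality gives $\mathbb En_i^2\ge1$, so $\mathcal D(U)\ge\kappa Nv_1^2$. In $BH=\sum_j(\sigma_j-b_j)n_j$, at most $\Delta+1$ terms depend on $\sigma_i$, and each is bounded by $2\Delta$. Hence $|\partial_i(s+B)H|\le5\Delta^2$. The Cauchy–Schwarz inequality for $\mathcal D$ gives $\mathcal D(U)^2\le\mathcal D(f)\,\mathcal D((s+B)U)$, and therefore
$$\mathcal D(f)\ge\frac{\kappa^2Nv_1^2}{25\Delta^4}.\tag{6}$$
Equations (5) and (6) prove the lemma. ∎

As an illustration, take $\beta=0$ and put
$$q=\mathbb E\tanh^2(\varepsilon+h_*\zeta_1)=\varepsilon+O(\varepsilon^2).\tag{7}$$
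Each edge then contributes $(q+(1-q)e^{-t})^2-e^{-2t}$ to $Nk_{11}(t)$. The static part of this is $q^2$, but its transient part is of order $q$.

### C. Bounded susceptibility

From now until Sec. IV D we assume
$$\max_i\sum_j\mathbb E\,\sigma_i\sigma_j\le\chi .\tag{8}$$
The letters $c,C$ denote positive constants depending only on $\Delta$, $\beta$ and $\chi$. By Griffiths' inequality and [14], for each $\beta<\beta_c(\mathbb Z^d)$ one value of $\chi$ serves for all finite subgraphs of $\mathbb Z^d$.

We first record that both samplers are fast. This is a known consequence of stochastic localization [15,16], and we include the short argument. It uses the inequality of Ding, Song and Sun [17, Corollary 1.3]: in a finite Ising ferromagnet with arbitrary external fields, $\operatorname{Cov}(\sigma_i,\sigma_j)$ is at most its value in zero field.

**Lemma 2.** *The prior chain, and the posterior chain for every $\tau$, have spectral gap at least $\gamma=e^{-2\beta\Delta\chi}$.*

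*Proof.* Draw $\sigma$ from either measure. Let $Q=\beta(\text{adjacency matrix}+\Delta\cdot\mathrm{Id})$, so that $0\le Q\le2\beta\Delta$. For $0\le u\le1$, observe $uQ^{1/2}\sigma$ plus a standard Brownian motion.

The conditional law at time $u$ is an Ising model with coupling $(1-u)\beta$ and some external field. By the FKG inequality, [17] and Griffiths' inequality, its covariance matrix has norm at most $\chi$. The filtering equation gives
$$\frac d{du}\mathbb E\operatorname{Var}_uf=-\mathbb E|Q^{1/2}\operatorname{Cov}_u(f,\sigma)|^2\ge-2\beta\Delta\chi\,\mathbb E\operatorname{Var}_uf .$$
At $u=1$ the conditional law is a product measure. The Efron–Stein inequality, followed by removal of the conditioning on the observation, gives
$$\gamma\operatorname{Var}f\le\mathbb E\operatorname{Var}_1f\le\sum_i\mathbb E\operatorname{Var}(f\mid\sigma_{-i}).\qquad∎$$

Lemma 2 and the estimates preceding (6) give
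$$\|BH\|^2\le CN,\qquad cN\le\operatorname{Var}H\le CN .\tag{9}$$
Here we used $\|BH\|^4\le\mathcal D(H)\mathcal D(BH)$ and $\mathcal D(H)^2\le\|BH\|^2\operatorname{Var}H$.

Next we show that spin-flip symmetry makes the true gradient much smaller than the friction.

**Lemma 3.** *There are constants with $c_1\varepsilon^2\le I\le C_1\varepsilon^2$. Moreover, $\|\Pi f\|\le C\varepsilon\|f\|$ for every even function $f(\sigma)$ of mean zero.*

*Proof.* Let $\phi(\tau)$ be even, square integrable and of mean zero, and put $\psi=P\phi$. The likelihood ratio for flipping pixel $i$ is $\Lambda_i=e^{-2h_*\zeta_i-2\varepsilon}$. Thus, for $i\ne j$,
$$-2\sigma_i\partial_i\psi=P[\phi(\Lambda_i-1)],\qquad 4\sigma_i\sigma_j\partial_i\partial_j\psi=P[\phi(\Lambda_i-1)(\Lambda_j-1)].$$
Given $\sigma$, the variables $\Lambda_i-1$ are independent and centered, with variance $e^{4\varepsilon}-1$. Bessel's inequality gives
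$$\sum_{i\ne j}\|\partial_i\partial_j\psi\|^2\le C\varepsilon^2\|\phi\|^2 .$$
Since $\psi$ is even, each $\partial_i\psi$ is odd and has mean zero. Applying Lemma 2 first to $\partial_i\psi$ and then to $\psi$, we obtain
$$\|\psi\|^2+\sum_i\|\partial_i\psi\|^2\le C\varepsilon^2\|\phi\|^2 .\tag{10}$$
For $\phi=\Pi f$ we have $\|\phi\|^2=\langle\psi,f\rangle$, which proves the second assertion.

The variables $r_i=\Lambda_i-1+2h_*\zeta_i$ are independent and centered, with variance $e^{4\varepsilon}-1-4\varepsilon\le C\varepsilon^2$. Therefore (10) gives
$$\Big|\Big\langle\phi,h_*\sum_i\zeta_i\Big\rangle\Big|=\Big|\sum_i\mathbb E\,\sigma_i\partial_i\psi+\frac12\Big\langle\phi,\sum_ir_i\Big\rangle\Big|\le C\varepsilon\sqrt N\|\phi\| .$$
By (9) and (10), also $|\langle\phi,U\rangle|\le C\varepsilon\sqrt N|v|\,\|\phi\|$. Taking $\phi=\Pi X$, which is even, proves $I\le C_1\varepsilon^2$.

For the lower bound, use the functions
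$$\phi_1=\sum_{ij}\tau_i\tau_j=\varepsilon H+h_*\sum_i\zeta_i\sigma_in_i+\sum_{ij}\sigma_i\sigma_j\zeta_i\zeta_j,$$
$$\phi_2=\sum_i\tau_i^2=\sum_i(h_*+\zeta_i)^2 ,$$
where $ij$ runs over edges. Both have variance at most $CN$, and
$$\langle\phi_1,X\rangle=\varepsilon(v_1\operatorname{Var}H+2v_2\mathbb EH),\qquad\langle\phi_2,X\rangle=2\varepsilon Nv_2 .$$
Each of these is at most $C\sqrt N\|\Pi X\|$ in absolute value. With (9) and $|\mathbb EH|\le\Delta N$, this gives $\|\Pi X\|\ge c\varepsilon\sqrt N|v|$. ∎

The last lemma shows that the friction is no larger than order $\varepsilon$.

**Lemma 4.** *For all $t\ge0$, $\|K(t)\|\le C\varepsilon e^{-\gamma t/2}$.*

*Proof.* For a function $f(\sigma)$, put
$$Wf=Af-Bf=\sum_i(b_i-a_i)\partial_if .$$
Given $\sigma$, the $a_i$ are independent with variances at most $\varepsilon$. Hence
$$\|(1-P)Wf\|^2\le(\varepsilon/\kappa)\,\mathcal D(f).\tag{11}$$

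The function $Pa_i$ is affine in $\sigma_i$, with conditional mean $b_i$ given $\sigma_{-i}$. Its slope $\rho_i$ depends only on $n_i$. It lies in $[0,\varepsilon]$, because flipping $\sigma_i$ shifts the mean of $h_*\tau_i$ by $2\varepsilon$. With $D_i=(\sigma_i-b_i)\partial_if$ we therefore have
$$PWf=-\sum_i\rho_iD_i,\qquad Bf=\sum_iD_i,\qquad\sum_i\|D_i\|^2=\mathcal D(f).$$

We compare these sums by a Bochner-type identity, as in [18]. Let $i\ne j$ be nonadjacent, and condition on all other spins. Then $\rho_i,\rho_j$ are fixed, and the mean of $D_iD_j$ is
$$(1-b_i^2)(1-b_j^2)(\partial_i\partial_jf)^2\ge0 .$$
Over equal or adjacent pairs, the sum of $\mathbb E|D_iD_j|$ is at most $(\Delta+1)\mathcal D(f)$. Consequently
$$\|PWf\|^2\le\varepsilon^2\{\|Bf\|^2+2(\Delta+1)\mathcal D(f)\}.\tag{12}$$

Take $|v|=1$ and let $u_t=e^{-tB}U$, which is even and has mean zero. By (9), (11), (12) and Lemmas 2 and 3,
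$$\|u_t\|+\varepsilon^{-1/2}\|Wu_t\|+\varepsilon^{-1}\|PWu_t\|+\varepsilon^{-1}\|\Pi u_t\|\le C\sqrt Ne^{-\gamma t}.$$
Put $S_t=e^{-tA}-\Pi$, which has norm at most $e^{-\gamma t}$. Differentiating $S_{t-r}u_r$ in $r$ gives
$$S_tU=u_t-\Pi u_t-\int_0^tS_{t-r}Wu_r\,dr .\tag{13}$$
Since $\|R\|\le\sqrt{\varepsilon N}$, the function $Z_t=S_tX-u_t$ satisfies
$$\|Z_t\|\le C\sqrt{\varepsilon N}(1+t)e^{-\gamma t}.$$

Now $N\,v\cdot K(t)v=\langle R,S_tX\rangle+\langle S_tU,X\rangle-\langle U,u_t\rangle$. By (13) and $R\perp u_t$, this equals
$$\langle R,Z_t\rangle-\langle\Pi u_t,\Pi X\rangle-\int_0^t\big\{\langle PWu_r,u_{t-r}\rangle+\langle Wu_r,Z_{t-r}\rangle\big\}dr .$$
Each term is bounded in absolute value by $C\varepsilon N(1+t)^2e^{-\gamma t}$. Since $K(t)$ is symmetric, the lemma follows. ∎

## IV. Hyper-parameter estimation

### A. Maximum marginal likelihood method

We now couple the response (3) to the learning rule (2).

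**Theorem 1.** *On every graph as in Sec. II, for every $\beta\ge0$, every ascent rule and every $T\ge1$,*
$$\mathcal E(T)\ge1-\frac{T\|I\|}{c_0\varepsilon}.$$
*This does not require (8). Under (8) it gives $\mathcal E(T)\ge1-C\varepsilon T$, and hence $\mathcal T\ge c/\varepsilon$.*

*Proof.* Let $s=1/T$ and $|\delta_0|=1$. We may assume $\int_0^\infty e^{-st}|\delta(t)|dt<\infty$, since otherwise there is nothing to prove. Put $w=s\hat\delta(s)-\delta_0$.

For fixed $N$, both $k$ and $k'$ are bounded. After an integration by parts in (3), we may therefore take Laplace transforms of (3) and of the linearization of (2):
$$\widehat{\delta g}=-TI\delta_0-\hat k\,w,\qquad w=s\hat M\,\widehat{\delta g}.\tag{14}$$
Since $\hat M(s)$ is positive semidefinite, $w\cdot\widehat{\delta g}\ge0$. The first equation of (14) gives
$$w\cdot\widehat{\delta g}+w\cdot\hat k\,w\le T\|I\|\,|w| .\tag{15}$$
By Lemma 1, $|w|\le T\|I\|/(c_0\varepsilon)$. The first claim follows from $\mathcal E(T)\ge|s\hat\delta|\ge1-|w|$, and the second from Lemma 3. ∎

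Thus, under (8), over a horizon $o(1/\varepsilon)$ an ascent rule removes only a vanishing fraction of the mean error. The proof gives this in every direction $\delta_0$. Plain gradient descent attains the order of the bound, provided that it is tuned.

**Theorem 2.** *Assume (8). There is a constant $L$, depending only on $\Delta,\beta,\chi$, such that gradient descent with $c_J=L\varepsilon$ and $c_h=L$ satisfies*
$$|\delta(t)|\le2e^{-c\varepsilon t}|\delta_0| .$$
*Hence the infimum of $\mathcal T$ over all ascent rules lies between $c/\varepsilon$ and $C/\varepsilon$. For arbitrary $c_J,c_h>0$, gradient descent has $\mathcal T\ge c\,c_J/\varepsilon^2$.*

*Proof.* For the first choice $M$ is the scalar $1/(L\varepsilon)$, and (3) gives
$$\delta'=-MI\delta-MK*\delta' .$$
Put $\lambda=c_1\varepsilon/(2L)$. By Lemma 3, $2\lambda\le MI\le C\lambda$. For large $L$ we have $\lambda\le\gamma/4$, and Lemma 4 gives
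$$\eta:=\int_0^\infty e^{\lambda t}\|MK(t)\|\,dt\le C/L\le\tfrac12 .$$

Let $x_0$ and $x_1$ be the suprema of $e^{\lambda t}|\delta(t)|$ and $e^{\lambda t}|\delta'(t)|$ over an interval $[0,t_1]$. The equation gives $x_1\le C\lambda x_0+\eta x_1$, so $x_1\le C\lambda x_0$. Variation of constants gives
$$x_0\le|\delta_0|+\eta x_1/\lambda\le|\delta_0|+(C/L)x_0 .$$
These constants do not depend on $L$ or $t_1$. For large $L$ we conclude that $x_0\le2|\delta_0|$.

For the last assertion take $\delta_0=e_1=(1,0)$. If $\mathcal E(T)\le\frac12$, then $|w+e_1|\le\frac12$, so
$$|w_1|\ge\tfrac12,\qquad|w|\le\tfrac32 .\tag{16}$$
For gradient descent, (14) gives $w\cdot\widehat{\delta g}=w\cdot M^{-1}w\ge c_Jw_1^2$. Then (15) and Lemma 1 give $c_J\le6T\|I\|\le CT\varepsilon^2$. ∎

### B. EM algorithm

Maximizing the averaged $Q$-function of [3], with exact expectations, gives the map
$$\langle H\rangle_{{\rm prior},J_{n+1}}=[\langle H\rangle_{{\rm post},\theta_n}],\qquad h_{n+1}=\frac1N\Big[\Big\langle\sum_i\tau_i\sigma_i\Big\rangle_{{\rm post},\theta_n}\Big].$$
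Differentiating at $\theta_*$ gives the familiar relation $V\delta_{n+1}=(V-I)\delta_n$ [5], where $V=\operatorname{diag}(\operatorname{Var}H/N,\ \varepsilon)\ge I$. The spectral radius of the linearized map is therefore
$$1-\min_{v\ne0}\frac{v\cdot Iv}{v\cdot Vv}.$$
By (9) and Lemma 3, the minimum is at least $c\varepsilon^2$. Taking $v=e_1$ shows that it is at most $C\varepsilon^2$.

**Corollary.** *Under (8), the local contraction factor of EM lies between $1-C\varepsilon^2$ and $1-c\varepsilon^2$.*

In this regime the ranking observed in [3] is reversed by tuning. Gradient descent gains a factor of order $1/\varepsilon$ over EM, even when an exact EM iteration is counted as one sweep. By Theorem 1, no ascent rule gains more.

### C. Changing the speed and timing of the samplers

One might try to gain time by sampling the prior better, or by computing its energy exactly, as is possible on planar graphs. Multiply all flip rates of the prior chain by $\nu$, and let $\nu=\infty$ mean exact prior expectations. The next theorem shows that a better prior sampler slows learning down, because the two lags no longer nearly cancel. It also shows that time invariance cannot be dropped from Theorem 1.

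**Theorem 3.** *Assume (8).*

*(a) If $1<\nu\le\infty$, every ascent rule has $\mathcal T\ge c(1-1/\nu)\varepsilon^{-2}$.*

*(b) If $0<\nu<1$, every constant positive definite $M$ has $\mathcal T\ge c_\nu\varepsilon^{-1}$, where $c_\nu>0$ depends only on $\nu,\Delta,\beta,\chi$.*

*(c) Let $\nu=1$. Repeatedly hold $\theta$ fixed for $t_0=L\log(2/\varepsilon)$ sweeps and then add $g/(C_1\varepsilon^2)$ to it, using the current value of $g$. For a sufficiently large constant $L$, this scheme has $\mathcal T\le C\log(2/\varepsilon)$.*

*Proof.* Put $U=H-\mathbb EH$ and $f=(s+B)^{-1}U$, with $0<s\le1$. Changing the speed replaces $\hat k$ in (14) and (15) by $\hat k+d(s)e_1e_1^{\mathsf T}$, where
$$d(s)=\frac1N\big\langle U,\{(s+B)^{-1}-(s+\nu B)^{-1}\}U\big\rangle .$$
The second resolvent is omitted when $\nu=\infty$.

(a) For $\lambda>0$,
$$\frac1{s+\lambda}-\frac1{s+\nu\lambda}\ge\Big(1-\frac1\nu\Big)\frac\lambda{(s+\lambda)^2}.$$
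By (6), $d(s)\ge(1-1/\nu)\mathcal D(f)/N\ge c(1-1/\nu)$. If $\mathcal E(T)\le\frac12$, then (15), (16) and Lemma 1 give $d(1/T)\le6T\|I\|\le CT\varepsilon^2$.

(b) For $\lambda\ge\gamma$ we have $(s+\lambda)/(s+\nu\lambda)\ge(1+\gamma)/(1+\nu\gamma)>1$. Hence $d'(s)\ge c_\nu\|f\|^2/N$. Since $\|U\|^2\le\|f\|\,\|(s+B)U\|$, (9) gives $d'(s)\ge c_\nu$, with a new constant.

Take $T>\mathcal T$ and $s=1/T$. The linear map $\delta_0\mapsto-w$ is within $\frac12$ of the identity, so its inverse has norm at most $2$. Using (14) and $\hat k=TI+\hat K$, we get
$$\|M^{-1}+\hat K(s)+d(s)e_1e_1^{\mathsf T}\|\le3T\|I\| .$$
The same holds with $s/2$ and $2T$ in place of $s$ and $T$. Subtracting eliminates $M$, and Lemma 4 gives $\|\hat K(s)-\hat K(s/2)\|\le C\varepsilon s$. Thus
$$(c_\nu/2-C\varepsilon)/T\le CT\varepsilon^2 .$$
This proves (b) for $\varepsilon$ below a constant depending on $\nu,\Delta,\beta,\chi$. For larger $\varepsilon$ it follows from $\mathcal T\ge1$.

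(c) Let $\mu=1/(C_1\varepsilon^2)$ and $\alpha=c_1/(2C_1)\le\frac12$, so that $\|1-\mu I\|\le1-2\alpha$. Equation (3) remains valid with $\delta'$ interpreted as a sum of jumps. The error after $n$ updates therefore obeys
$$\delta_{n+1}=(1-\mu I)\delta_n-\sum_{l=1}^n\mu K(lt_0)(\delta_{n+1-l}-\delta_{n-l}).$$
By Lemma 4, a large $L$ ensures $\|\mu K(lt_0)\|\le(\alpha/8)^l$ for all $l\ge1$.

Suppose that $|\delta_j|\le(1-\alpha)^j|\delta_0|$ for $j\le n$. Then the sum has norm at most
$$2(1-\alpha)^n|\delta_0|\sum_{l\ge1}(\alpha/4)^l\le\alpha(1-\alpha)^n|\delta_0| .$$
By induction, $|\delta_n|\le(1-\alpha)^n|\delta_0|$ for all $n$. Hence $\mathcal T\le Ct_0$. ∎

### D. The infinite range model

The computations of [3] were made in the ordered phase of the infinite range model, where there is a different obstruction. We use the closed gradient equations as printed there, with unit noise variance. Their right-hand sides contain the time derivatives of the running averages as well as the averages themselves, so we treat them directly.

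Let $\beta>1$ and $m_0=\tanh(\beta m_0)>0$. Let $y=h_*\xi+z$, where $\xi=\pm1$ has mean $m_0$ and $z$ is an independent standard Gaussian. Put
$$F(u,h)=\mathbb E\tanh(u+hy),\qquad G(u,h)=\mathbb E\,y\tanh(u+hy).$$
The hyper-parameters and the posterior and prior magnetizations obey
$$\begin{aligned}
c_JJ'&=-\tfrac12m^2+mF(Jm,h)+\tfrac12m_1^2-m_1\tanh(Jm_1),\\
c_hh'&=G(Jm,h)-h,\\
m'&=-m+F(Jm,h),\\
m_1'&=-m_1+\tanh(Jm_1).
\end{aligned}\tag{17}$$

**Theorem 4.** *Fix $c_J,c_h>0$, and suppose that $q$ in (7) satisfies $q<3/(6+2c_J)$. For all $\beta>1$ sufficiently close to $1$, the initial conditions of (17) for which $(J,h)\to(\beta,h_*)$ have Lebesgue measure zero in $\mathbb R^4$. The hypothesis holds for all sufficiently small $\varepsilon$. For $c_J=1$ it holds for all $\varepsilon\le\frac12$.*

*Proof.* Since $\tanh(\beta m_0+h_*y)=\mathbb E[\xi\mid y]$, the point $(\beta,h_*,m_0,m_0)$ is stationary. Put
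$$p_j=\mathbb E\,y^j\operatorname{sech}^2(\beta m_0+h_*y),\qquad p(s)=p_0+\frac{p_1^2}{c_hs+1-p_2},\qquad a=1-\beta(1-m_0^2).$$
For a perturbation proportional to $e^{st}$, the last three equations of (17) give
$$\delta F=\frac{(s+1)p(s)}{s+1-\beta p(s)}\,m_0\,\delta J,\qquad\delta\tanh(Jm_1)=\frac{(s+1)(1-m_0^2)}{s+a}\,m_0\,\delta J .$$
The first equation reads $c_Js\,\delta J=m_0\{\delta F-\delta\tanh(Jm_1)\}$. Thus $s$ is an eigenvalue if the denominators are nonzero and
$$c_Js(s+a)+m_0^2(s+1)\Big\{1-m_0^2-\frac{(s+a)p(s)}{s+1-\beta p(s)}\Big\}=0 .\tag{18}$$

As $\beta\downarrow1$, we have $m_0\to0$ and $a=\frac23m_0^2+O(m_0^4)$. The limiting law of $y$ has density $e^{-\varepsilon/2}\cosh(h_*y)$ relative to the standard Gaussian. Hence
$$p_0\to1-q=e^{-\varepsilon/2}\,\mathbb E\operatorname{sech}(h_*z),\qquad p_1\to0,\qquad p_2\to e^{-\varepsilon/2}\,\mathbb Ez^2\operatorname{sech}(h_*z)<1 .$$
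Put $s=m_0x$ and divide (18) by $m_0^2$. Uniformly for bounded complex $x$, it becomes
$$c_Jx^2+1+m_0x\Big(\frac{2c_J}3+2-\frac1q\Big)+o(m_0)=0 .$$
Rouché's theorem gives two eigenvalues
$$s=\pm\frac{im_0}{\sqrt{c_J}}+\frac{m_0^2}{2c_J}\Big(\frac1q-2-\frac{2c_J}3\Big)+o(m_0^2).$$
Their real part is positive for small $m_0$. By the center-stable manifold theorem, the initial conditions converging to this stationary point form a null set. The symmetry $m_1\mapsto-m_1$ gives the same conclusion for $(\beta,h_*,m_0,-m_0)$.

It remains to show that there are no other ways to converge. Suppose that $(J,h)\to(\beta,h_*)$ and $m_1(0)\ne0$. Each magnetization is a bounded solution of an asymptotically autonomous scalar equation. The limiting vector fields are analytic and have isolated zeros, so both magnetizations converge to such zeros.

Since $m_1$ keeps its sign and $\beta>1$, its limit is $\pm m_0$. Then $J'$ converges, necessarily to zero, and this forces $m^2\to m_0^2$. The limit $-m_0$ is impossible. Indeed, $y$ strictly dominates $-y$ stochastically, so
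$$F(-\beta m_0,h_*)>-F(\beta m_0,h_*)=-m_0 .$$
The solution therefore converges to one of the two stationary points above.

Finally, $\operatorname{sech}x\ge e^{-x^2/2}$ gives $1-q\ge e^{-\varepsilon/2}(1+\varepsilon)^{-1/2}$. This tends to $1$ as $\varepsilon\to0$, and it exceeds $5/8$ for $\varepsilon\le\frac12$. ∎

The runs in [3] used $\varepsilon=1$ and $\beta=1/0.9$, so Theorem 4 does not contradict them. It shows that no fixed choice of $c_J,c_h$ extends their convergence to all noise levels throughout the ordered phase.

## V. Summary

We have determined the best order of the local relaxation time of simultaneous sampling and learning, among ascent rules with samplers of equal speed. For the Gaussian channel on graphs of bounded degree and bounded susceptibility, it is $\varepsilon^{-1}$. This is the ratio of a friction of order $\varepsilon$, caused by the unequal lags of the samplers, to a Fisher information of order $\varepsilon^2$. Tuned gradient descent attains it and improves on EM by exactly one power of $\varepsilon$. A prior sampler that is faster by a fixed factor loses this gain, whereas pauses between updates reduce the time to $O(\log(2/\varepsilon))$. In the infinite range model, the original gradient equations have an oscillatory instability just below the critical temperature when the noise is strong.

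The bounds on $\mathcal T$ concern averaged equations and small initial errors. They do not account for the sampling fluctuations of a single finite image. We have not determined the optimum when rules with negative weights are allowed, or when the ratio of the sampler speeds is tuned as a function of $\varepsilon$.
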